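# Optimal Distributed Scheduling in Heterogeneous Networks: Exact Capacity under Log-Concavity and Sharp Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$ users with independent, non-identically distributed capacities on a slotted collision channel, where each user sees only its own capacity. Kampeas, Cohen and Gurewitz gave an asymptotic expression for the expected capacity of one algorithm, a common threshold, for Gaussian capacities. We determine the largest expected capacity over *all* distributed policies, exactly and for every $K$, when the distribution functions are log-concave with support $[0,\infty)$. This covers the Gaussian model and the exact capacity of i.i.d. Rayleigh MIMO channels. The non-convex problem in $K$ thresholds reduces to $K$ scalar maximizations. Under an explicit condition, whose constant $e$ is best possible, it reduces to one monotone equation.

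For arbitrary independent capacities with no positive atoms, we also find the exact worst-case fraction of the centralized capacity that common thresholds achieve. This holds for every number of users, every number of carrier-sensing mini-slots and every capture order. On the plain collision channel the fraction is $(1-1/K)^{K-1}$.

## 1 Introduction

Consider an uplink in which one user can be served per slot. A central scheduler would collect all channel states and serve the best user. Without such reports, each user must decide alone whether to transmit, and a slot is wasted when nobody transmits or when transmissions collide.

For statistically identical users, a common threshold is the natural rule. For heterogeneous users, the thresholds need not agree, and the expected capacity is not concave in them. It may even be better to hand the channel to one user. In this work we ask what the best distributed policy achieves, and how much of the centralized capacity can always be retained.

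### 1.1 Related Work

Qin and Berry [2] showed that threshold-based ALOHA asymptotically retains a fraction $1/e$ of the centralized throughput for identical users. Yu and Giannakis [3] proved that threshold rules maximize the sum throughput of homogeneous users. For heterogeneous users they optimized the sum of the logarithms of the throughputs, an objective that separates across users.

The closest work is that of Kampeas, Cohen and Gurewitz [1]. For Gaussian capacities with parameters $(\mu_i,\sigma_i^2)$ and a common threshold $u$, their Theorem 3 reads

$$
C_{av}(u)=\frac1K e^{-\Lambda_T/K}\sum_{i=1}^K\Lambda_i\big(u+\sigma_i a_K+o(a_K)\big),\qquad \Lambda_i=\exp\Big(-\frac{u-\mu_i-\sigma_i b_K}{\sigma_i a_K}\Big). \tag{1}
$$

Here $\Lambda_T=\sum_i\Lambda_i$, and $a_K=(2\log K)^{-1/2}$ and $b_K\sim(2\log K)^{1/2}$ are the Gumbel constants. This result evaluates one algorithm and has no converse. The approach was extended to time-dependent channels in [4].

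Some assumption on the distributions is needed for a tractable optimum. When each capacity takes one positive value or zero, the problem is the all-or-nothing subset problem. Goldberg and Rudolf [5] proved that problem NP-hard and gave an approximation scheme. A multichannel relative is studied in [6].

For carrier sensing with identical users and no capture, the optimal probability of a successful selection was found by Tay, Jamieson and Balakrishnan [7] and by Shah, Mehta and Yim [8]. Capture with power control is treated in [9]. Comparing a threshold rule with the expected maximum is the subject of prophet inequalities [10, 11], where selection is sequential and collisions do not occur.

### 1.2 Main Contribution

Theorem 1 gives the optimal distributed capacity, and thresholds attaining it, for every $K$ and all log-concave distribution functions with support $[0,\infty)$. It has two consequences for large networks.

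- If no single user is likely to exceed the $1/e$-quantile of the maximum, and the mean excess over that quantile is relatively small, then one of two simple policies is asymptotically optimal. These are a common threshold, and permanent assignment to the user with the best mean.
- For Gaussian users with bounded parameters, an explicit common threshold is within $O((\log K)^{-3/2})$ of the optimum over all policies. We also give a replacement for (1) that is uniform over such users at bounded load. Formula (1) itself can fail there at leading order.

Theorem 2 needs no log-concavity. It shows that arbitrary independent users without positive atoms can retain a fraction of the centralized capacity equal to the optimal *success probability* of identical users who all apply the same rule. Without capture, this number is the constant of [7, 8]. What is new is that it bounds the capacity of heterogeneous users, at every finite $K$ and also with capture. The fraction is best possible among policies in which all users apply the same rule. For bounded Gaussian and MIMO families, it is asymptotically best possible among all policies.

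Section 2 sets up the model, and Section 3 constructs the thresholds. Section 4 proves the main theorem. Sections 5 and 6 treat capture and carrier sensing, and Section 7 concludes.

## 2 Preliminaries

There are $K\ge2$ backlogged users. In each slot, user $i$ sees a capacity $X_i\ge0$ with distribution function $F_i$ and finite mean $\nu_i$. The capacities are independent across users and slots and have no atoms in $(0,\infty)$. The distributions are known. Logarithms are natural, and

$$
\nu=\max_i\nu_i,\qquad M=\max_i X_i .
$$

The centralized capacity is $E[M]$.

In a *distributed policy*, each user decides whether to transmit from its own capacity and private randomness. Different users may apply different rules. The delivered rate $R$ is $X_i$ if user $i$ alone transmits, and zero otherwise. Let $C^*$ be the supremum of $E[R]$ over these policies. All converses below refer to this collision model and its extensions in Sections 5 and 6. Common randomness and past observations cannot increase $C^*$, since they are independent of the current capacities and can be conditioned on.

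A user with *threshold* $u$ transmits when its capacity exceeds $u$. We write $C_{av}(u)$ for $E[R]$ when all thresholds equal $u$.

### 2.1 MIMO Capacity

The main theorem uses the following condition.

**(LC)** For each $i$, $0<F_i(x)<1$ for all $x>0$, and $\log F_i$ is concave on $(0,\infty)$.

In the *Gaussian model*, $X_i=\max(Z_i,0)$ with $Z_i\sim N(\mu_i,\sigma_i^2)$. The truncation does not affect positive thresholds, so this is the model of [1].

In the *MIMO model*, $\mathbf H_i$ is an $r\times t$ matrix of i.i.d. $\mathcal{CN}(0,1)$ entries, and

$$
X_i=\log\det(I+\mathbf H_i\Sigma_i\mathbf H_i^\dagger).
$$

Here $\Sigma_i$ is either $(\rho_i/t)I$ or the water-filling covariance of trace $\rho_i$, and $\rho_i>0$ is the user's signal-to-noise ratio.

**Proposition 1.** *Both models satisfy (LC).*

The proof is in Appendix A. A family of networks is called *bounded* in either of the following cases, with all bounds independent of $K$:

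- it is Gaussian, with $0\le\mu_i\le\mu_+$ and $0<\sigma_-\le\sigma_i\le\sigma_+$;
- it is MIMO, with $r,t$ fixed and $0<\rho_-\le\rho_i\le\rho_+$.

### 2.2 Standard Inequalities

We use three published results.

*Prékopa's theorem* [12]. Marginals of log-concave functions are log-concave.

*Maclaurin's inequalities* [13]. If $s_k$ is the $k$-th elementary symmetric polynomial of $n$ non-negative numbers, then $\big(s_k/\binom nk\big)^{1/k}$ is non-increasing in $k=1,\dots,n$.

*Poisson approximation* [14]. A sum of independent Bernoulli variables with parameters $p_i$ and mean $\lambda>0$ is within total variation distance $\lambda^{-1}\sum_i p_i^2\le\max_i p_i$ of $\mathrm{Poi}(\lambda)$.

## 3 Distributed Algorithm

We begin with the standard reduction to threshold rules (compare [3]). Let $F_i^{-1}$ be the quantile function, and let $J_i(p)=\int_{1-p}^1F_i^{-1}(s)\,ds$.

**Proposition 2.** *The optimal distributed capacity is*

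$$
C^*=\max_{p\in[0,1]^K}\ \sum_i J_i(p_i)\prod_{j\ne i}(1-p_j). \tag{2}
$$

*Proof.* Suppose each user $j$ transmits with probability $p_j$. By independence, user $i$ contributes $E[X_i;\,i\text{ transmits}]\prod_{j\ne i}(1-p_j)$. The first factor is at most $J_i(p_i)$, with equality when the user transmits on its top $p_i$-quantile. The maximum exists by continuity. ∎

For $u\ge0$ put $m_i(u)=E[\max(X_i,u)]$. Where $F_i(u)>0$, put

$$
g_i(u)=\frac{E[X_i;X_i>u]}{F_i(u)},\qquad h_i(u)=\frac{m_i(u)}{F_i(u)}=u+g_i(u).
$$

The function $g_i$ is non-increasing, and $m_i'=F_i$ on $(0,\infty)$. Thresholds $u_1,\dots,u_K$ with all $F_i(u_i)>0$ give

$$
E[R]=\prod_jF_j(u_j)\cdot\sum_i g_i(u_i). \tag{3}
$$

### 3.1 Threshold Selection

Optimal thresholds will equalize the values $h_i(u_i)$, so we need the shape of $h_i$.

**Claim 1.** *Under (LC) there is $\theta_i\ge0$, with $F_i(\theta_i)>0$, such that $h_i$ is non-increasing on $(0,\theta_i]$ and strictly increasing to infinity on $[\theta_i,\infty)$. Moreover, $h_i(\theta_i)\le e\nu_i$.*

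*Proof.* Let $\eta$ be the right derivative of $\log F_i$. It is non-increasing. It is also positive, because $\log F_i$ is concave, negative, and tends to zero. The function $h_i$ is locally Lipschitz on $(0,\infty)$, with right derivative $1-\eta h_i$.

Suppose $\eta(u_0)h_i(u_0)<1$. Fix $u_1>u_0$ and put $\eta_1=\eta(u_1)$. Almost everywhere on $[u_0,u_1]$ we have $h_i'\le1-\eta_1h_i$, so

$$
(1-\eta_1h_i(u))\,e^{\eta_1u}
$$

is non-decreasing there. It is positive at $u_0$, and hence at $u_1$.

The set $\{u>0:\eta(u)h_i(u)<1\}$ is therefore closed upwards. It is non-empty because $h_i(u)\ge u$. Its infimum $\theta_i$ has the stated monotonicity properties. If $F_i(0)=0$, then $h_i(0+)=\infty$ and so $\theta_i>0$. Thus $F_i(\theta_i)>0$ in all cases.

Finally, $(\log m_i)'=1/h_i$, $m_i(0)=\nu_i$ and $m_i(u)\ge u$. Hence

$$
1\le\log\frac{m_i(e\nu_i)}{m_i(0)}=\int_0^{e\nu_i}\frac{du}{h_i(u)}\le\frac{e\nu_i}{h_i(\theta_i)}.\qquad∎
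$$

Set $S_0=\max_ih_i(\theta_i)$, so that $S_0\le e\nu$. For $S\ge S_0$, let $\tau_i(S)$ be the unique $u\ge\theta_i$ with $h_i(u)=S$. Equivalently, it is the largest solution of

$$
E[\max(X_i,u)]=S\,F_i(u).
$$

Each user can compute $\tau_i(S)$ from the single number $S$ and its own distribution. The map $\tau_i$ is continuous and increasing, and $g_i(\tau_i(S))=S-\tau_i(S)$.

## 4 Heterogeneous Users

Put $G_k(S)=\sum_{j\ne k}(S-\tau_j(S))$. For $S=\infty$, set $\tau_j=\infty$ and $G_k=0$. We can now state the main theorem.

**Theorem 1.** *Assume (LC), and let $K\ge2$.*

*(i) The optimal distributed capacity is*

$$
C^*=\max_{1\le k\le K}\ \max_{S_0\le S\le\infty}\ E\big[\max(X_k,G_k(S))\big]\prod_{j\ne k}F_j(\tau_j(S)). \tag{4}
$$

*For a maximizing pair $(k,S)$, it is optimal to give user $k$ the threshold $G_k(S)$ and each other user $j$ the threshold $\tau_j(S)$.*

*(ii) Suppose also that $\Pr(M\le e\nu)\le1/e$. Then the equation*

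$$
\sum_{i=1}^K\big(S-\tau_i(S)\big)=S \tag{5}
$$

*has a unique root $S^*\in[S_0,\infty)$. The thresholds $\tau_i(S^*)$ are optimal among all distributed policies, and*

$$
C^*=S^*\prod_{i=1}^KF_i(\tau_i(S^*)).
$$

The proof rests on two claims. The first shows that at most one user needs a threshold below its turning point $\theta_i$. Its last step is an exchange argument familiar from allocation problems with convex-concave returns [15].

**Claim 2.** *If $C^*>\nu$, there are a user $k$, a finite $S\ge S_0$, and an optimal policy in which each $j\ne k$ has threshold $\tau_j(S)$.*

*Proof.* If $p_k=1$, the objective in (2) is at most $\nu_k$. So the maximizers form a compact subset of $[0,1)^K$. In the variables $y_i=-\log(1-p_i)$, the objective is

$$
e^{-\sum_iy_i}\sum_i\gamma_i(y_i),\qquad \gamma_i(y)=e^yJ_i(1-e^{-y}).
$$

Under (LC), $F_i$ is continuous and strictly increasing on $[0,\infty)$. Thus $\gamma_i'(y)=\gamma_i(y)+F_i^{-1}(e^{-y})$ is continuous for $y>0$. At $y=-\log F_i(u)$ we have

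$$
\gamma_i(y)=g_i(u),\qquad\gamma_i'(y)=h_i(u).
$$

If $F_i(0)>0$, then on the remaining range $y\ge-\log F_i(0)$ we have $\gamma_i'(y)=\nu_ie^y$.

Put $\hat y_i=-\log F_i(\theta_i)$. By Claim 1, $\gamma_i$ is concave on $[0,\hat y_i]$ and convex on $[\hat y_i,\infty)$. Also $\gamma_i(0)=0$ and $\gamma_i'(0+)=\infty$.

The infinite slope forces $y_i>0$ at every maximizer. Differentiating the objective then gives

$$
\gamma_i'(y_i)=S:=\sum_j\gamma_j(y_j)\qquad\text{for all }i.
$$

Since the minimum of $\gamma_i'$ is $h_i(\theta_i)$, we have $S\ge S_0$.

Choose a maximizer with the largest $\sum_iy_i^2$. Suppose that $y_i>\hat y_i$ and $y_j>\hat y_j$ for two different users. The function

$$
x\mapsto\gamma_i(y_i+x)+\gamma_j(y_j-x)
$$

is convex near zero and has a maximum at zero, so it is constant near zero. A small $x$ of suitable sign then gives a maximizer with a larger sum of squares, which is a contradiction.

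Hence $y_j\le\hat y_j$ for all users except at most one. For these users, $\gamma_j'(y_j)=S$ means that the threshold is $\tau_j(S)$. ∎

*Proof of Theorem 1(i).* Give the users $j\ne k$ thresholds $\tau_j(S)$, and let $\Pi=\prod_{j\ne k}F_j(\tau_j(S))$. Condition on $X_k$. The expected rate is $\Pi X_k$ if user $k$ transmits. By (3), it is $\Pi G_k(S)$ if user $k$ is silent.

The best rule for user $k$ is therefore the threshold $G_k(S)$, and it yields the expression in (4). So every value in (4) is achievable. If $C^*>\nu$, Claim 2 shows that one of these values equals $C^*$. Otherwise $C^*=\nu$, which is attained at $S=\infty$. ∎

The second claim gives a converse for each value of $S$. Define

$$
\delta_i(S)=S-\tau_i(S)+S\log F_i(\tau_i(S)),\qquad\Delta(S)=\sum_i\delta_i(S).
$$

**Claim 3.** *For every finite $S\ge S_0$,*

$$
C^*\le e^{\Delta(S)/S}\max\{\nu,\ S/e\}. \tag{6}
$$

*Proof.* On $[0,\hat y_j]$, the function $\gamma_j(y)-Sy$ is concave, and its derivative vanishes at $y=-\log F_j(\tau_j(S))$. Therefore

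$$
\gamma_j(y)-Sy\le\delta_j(S)\qquad(0\le y\le\hat y_j). \tag{7}
$$

Taking $y=0$ shows that $\delta_j(S)\ge0$. This proves (6) when $C^*=\nu$.

Otherwise, (4) is attained at some pair $(k,S')$ with $S'$ finite. Put $y_j=-\log F_j(\tau_j(S'))\le\hat y_j$ and $G=G_k(S')=\sum_{j\ne k}\gamma_j(y_j)$. Summing (7) over $j\ne k$ gives

$$
C^*=e^{-\sum_{j\ne k}y_j}\,m_k(G)\le e^{(\Delta(S)-\delta_k(S))/S}\,\psi(G),\qquad\psi(x)=e^{-x/S}m_k(x).
$$

Now $(\log\psi)'=1/h_k-1/S$. By Claim 1, $\psi$ is first non-increasing, then non-decreasing up to $\tau_k(S)$, and decreasing afterwards. The first two ranges may be degenerate. The maximum of $\psi$ is thus one of

$$
\psi(0)=\nu_k,\qquad\psi(\tau_k(S))=Se^{-\tau_k(S)/S}F_k(\tau_k(S))=\frac Se\,e^{\delta_k(S)/S}.
$$

Since $\delta_k(S)\ge0$, either value gives (6). ∎

*Proof of Theorem 1(ii).* The left side of (5) equals $\sum_ig_i(\tau_i(S))$, which is continuous and non-increasing in $S$. Since $\tau_i(S)\le S$,

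$$
\sum_ig_i(\tau_i(S))\ge\sum_ig_i(S)\ge S\sum_i\frac{1-F_i(S)}{F_i(S)}\ge-S\log\Pr(M\le S).
$$

At $S=e\nu$ the last expression is at least $S$. So (5) has a unique root, and $S^*\ge e\nu$.

By (5), $\Delta(S^*)/S^*=1+\sum_i\log F_i(\tau_i(S^*))$. Hence (6) gives $C^*\le S^*\prod_iF_i(\tau_i(S^*))$. By (3) and (5), the thresholds $\tau_i(S^*)$ achieve this value. ∎

### 4.1 Large Networks

Suppose that $\Pr(M=0)<1/e$, and define $b>0$ by $\Pr(M\le b)=1/e$. Put

$$
p_i=\Pr(X_i>b),\qquad \alpha_i=E[(X_i-b)^+],\qquad \alpha=\sum_i\alpha_i,\qquad\tilde b=\max_i\frac{b+\alpha_i}{1-p_i}.
$$

**Corollary 1.** *Under (LC), $C_{av}(b)\ge(b+\alpha)/e$ and*

$$
\max\Big\{\nu,\frac{b+\alpha}e\Big\}\le C^*\le e^{\alpha/b}\max\Big\{\nu,\frac{\tilde b}e\Big\}. \tag{8}
$$

*In particular, $C^*\sim\max\{\nu,b/e\}$ along any sequence of such networks with $\max_ip_i\to0$ and $\alpha/b\to0$.*

*Proof.* By (3), $C_{av}(b)=e^{-1}\sum_i(bp_i+\alpha_i)/(1-p_i)$. The lower bound follows because $\sum_ip_i/(1-p_i)\ge-\sum_i\log(1-p_i)=1$.

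For the upper bound, take $S=\tilde b=\max_ih_i(b)\ge S_0$. Claim 1 gives $\tau_i:=\tau_i(S)\ge b$. Using $\log x\le x-1$,

$$
\delta_i(S)\le SF_i(\tau_i)-\tau_i=E[(X_i-\tau_i)^+]\le \alpha_i .
$$

Now apply (6), noting that $\tilde b\ge b$. The last assertion follows from $\tilde b\le(b+\alpha)/(1-\max_ip_i)$. ∎

**Corollary 2.** *In a bounded family, Theorem 1(ii) applies for all large $K$. The following estimates hold uniformly over the family.*

*(i) In the Gaussian model,*

$$
C^*=\frac1e\Big(b+\sum_i\frac{p_i\sigma_i^2}{b-\mu_i}\Big)+O\big((\log K)^{-3/2}\big),
$$

*and $C_{av}(b)$ has the same expansion. Moreover, fix $L>0$ and let $q_i=\Pr(X_i>u)$. For every $u>0$ with $\lambda:=\sum_iq_i\le L$,*

$$
C_{av}(u)=\big(1+O((\log K)^{-2})\big)\,e^{-\lambda}\sum_iq_i\Big(u+\frac{\sigma_i^2}{u-\mu_i}\Big). \tag{9}
$$

*(ii) In the MIMO model, both $C^*$ and $C_{av}(b)$ equal $(b+\alpha)/e+O((\log K)^{-2})$. Here $b=\min(r,t)\log\log K+O(1)$ and $\alpha=O(1/\log K)$.*

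The tail estimates that prove this corollary are in Appendix B.

*Remark (the constant $e$).* The level $e\nu$ in Theorem 1(ii) cannot be replaced by a smaller multiple of $\nu$. Take identical Gaussian users with $\sigma=1$ and $\mu=\kappa\sqrt{2\log K}$, where $1<1+1/\kappa<e$. Then $b/\nu\to1+1/\kappa$ and $\alpha\to0$. A common threshold succeeds with probability at most $(1-1/K)^{K-1}$. Hence, for large $K$ and all $u$,

$$
C_{av}(u)\le b(1-1/K)^{K-1}+\alpha<\nu .
$$

The thresholds $\tau_i(S)$ all coincide here, so they are not optimal for any $S$.

*Remark (the range of validity of (1)).* Unlike (9), formula (1) is not uniform over bounded families. Let all $\mu_i=0$. Give $\lfloor\sqrt K\rfloor$ users $\sigma_i=1$ and the rest $\sigma_i=1/2$. Choose $u$ so that one user of the first group exceeds it on average.

Then $u\sim\sqrt{\log K}$, and the second group adds only $K^{-1+o(1)}$ to $\lambda$. So (9) gives $C_{av}(u)\sim\sqrt{\log K}/e$. However, $\Lambda_T/K\ge K^{3/2-\sqrt2+o(1)}$, so the right side of (1) tends to zero.

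### 4.2 Weighted Users

For weights $w_i>0$, the variables $w_iX_i$ satisfy (LC) whenever the $X_i$ do. Theorem 1 therefore also gives the largest weighted sum $C^*(w)$ of the users' throughputs.

If time sharing and discarding of data are allowed, the achievable throughput vectors form a bounded, convex, downward-closed set. By separation, its closure is

$$
\Big\{x\in[0,\infty)^K:\ \sum_iw_ix_i\le C^*(w)\ \text{ for all }w\in(0,\infty)^K\Big\}.
$$

Thus (4) also determines which individual throughput requirements can be approached.

## 5 Capture Effect

From here on, (LC) is not assumed. Fix $1\le d\le K-1$. A receiver of *capture order* $d$ decodes the transmitter of largest capacity when at most $d$ users transmit, and nothing otherwise. The case $d=1$ is the collision channel, and $d=2$ is the capture model of [1].

For $c\in[0,1)$, let $f_c(0)=c$, $f_c(j)=1$ for $1\le j\le d$, and $f_c(j)=0$ for $j>d$. The number $c$ is the value assigned to an idle channel, which will be needed in Section 6. Define

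$$
T(c)=\max_{0\le p\le1}E\big[f_c(\mathrm{Bin}(K,p))\big].
$$

**Proposition 3.** *For each $c\in[0,1)$ there is a common threshold $u\ge0$ such that the number $N$ of users exceeding it satisfies:*

*(a) $\Pr(M>x,\ N\le d)\ge T(c)\Pr(M>x)$ for all $x\ge u$;*

*(b) $E[f_c(N)]\ge T(c)$, unless $u=0$.*

Choosing one threshold to serve two requirements follows [10, 11]. We need two claims to show that the requirements are compatible at exactly the level $T(c)$. Let $z>0$ solve $\binom{K-1}dz^d=1-c$.

**Claim 4.** *We have $T(c)=\Pr\big(\mathrm{Bin}(K-1,\frac z{1+z})\le d-1\big)$, and $c<T(c)<1$.*

*Proof.* Let $B\sim\mathrm{Bin}(K-1,p)$. For $p<1$, the derivative of the objective is

$$
K\,E[f_c(B+1)-f_c(B)]=K(1-p)^{K-1}\Big[1-c-\binom{K-1}d\Big(\frac p{1-p}\Big)^d\Big].
$$

It changes sign once, from positive to negative, at $p=z/(1+z)$. At that point $E[f_c(B+1)]=E[f_c(B)]$. So the objective $pE[f_c(B+1)]+(1-p)E[f_c(B)]$ equals $E[f_c(B+1)]=\Pr(B\le d-1)<1$. This exceeds the value $c$ taken at $p=0$. ∎

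**Claim 5.** *Let $N'$ be a sum of $K-1$ independent Bernoulli variables with $\Pr(N'\le d-1)=T(c)$. Then $E[f_c(N')]\ge T(c)$.*

*Proof.* We must show that $\Pr(N'=d)\ge(1-c)\Pr(N'=0)$, so we may assume $\Pr(N'=0)>0$. Let $s_k$ be the elementary symmetric polynomials of the odds of the Bernoulli variables, with $s_0=1$. Then $\Pr(N'=k)=s_k\Pr(N'=0)$.

Define $w\ge0$ by $s_d=\binom{K-1}dw^d$. By Maclaurin's inequalities, $s_k\ge\binom{K-1}kw^k$ for $k\le d$, and the reverse inequality holds for $k\ge d$. Hence

$$
\frac{1-T(c)}{T(c)}=\frac{\sum_{k\ge d}s_k}{\sum_{k<d}s_k}\le\frac{\sum_{k\ge d}\binom{K-1}kw^k}{\sum_{k<d}\binom{K-1}kw^k}.
$$

The right side is strictly increasing in $w$. By Claim 4, it equals the left side at $w=z$. Thus $w\ge z$, that is, $s_d\ge1-c$. ∎

*Proof of Proposition 3.* Let $N_{-i}(u)$ count the users other than $i$ who exceed $u$, and put

$$
\pi(u)=\min_i\Pr\big(N_{-i}(u)\le d-1\big).
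$$

This function is continuous on $[0,\infty)$ and tends to one. If $\pi(0)\ge T(c)$, take $u=0$. Otherwise take $u>0$ with $\pi(u)=T(c)$.

For (a), partition $\{M>x\}$ by the smallest index $i$ with $X_i>x$. On each part of positive probability, the other users remain independent. Conditioning on $X_j\le x$ can only lower the probability that $X_j>u$. So the conditional probability of $N\le d$ is at least $\Pr(N_{-i}(u)\le d-1)\ge T(c)$.

For (b), let $i$ attain the minimum in $\pi(u)=T(c)$, and write $N'=N_{-i}(u)$. Then $E[f_c(N'+1)]=T(c)$, and $E[f_c(N')]\ge T(c)$ by Claim 5. The quantity $E[f_c(N)]$ is a convex combination of these two. ∎

## 6 Collision Avoidance

Now let each slot begin with $l\ge1$ sensing mini-slots, whose duration we neglect. Each user chooses a mini-slot, or silence, from its own capacity and private randomness. The users who chose the earliest selected mini-slot transmit, and all others defer. The receiver has capture order $d$.

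Let $C^*_{l,d}$ be the supremum of $E[R]$ over these policies, so that $C^*_{1,1}=C^*$. A policy is *anonymous* if all users apply the same rule. For example, with *common thresholds* $u_1\ge\dots\ge u_l$, user $i$ chooses the first $k$ with $X_i>u_k$, and is silent if there is none.

Set $c_0=\beta_0=0$, and for $k\ge1$ define

$$
c_k=T(c_{k-1}),\qquad\lambda_k=\big(d!\,(1-\beta_{k-1})\big)^{1/d},\qquad\beta_k=\Pr(\mathrm{Poi}(\lambda_k)\le d-1).
$$

**Theorem 2.** *Let the capacities be independent and non-negative, with finite means and no positive atoms. Let $K\ge2$, $l\ge1$ and $1\le d\le K-1$.*

*(i) There are common thresholds with $\Pr(R>x)\ge c_l\Pr(M>x)$ for all $x\ge0$. In particular, $E[R]\ge c_lE[M]$.*

*(ii) No fraction larger than $c_l$ can be guaranteed by anonymous policies, even for identical Gaussian users.*

*(iii) Over all distributed policies,*

$$
C^*_{l,d}\le\beta_lE[M]+2\sqrt{l\,\nu\,E[M]}+\tfrac12E\big|M-E[M]\big|. \tag{10}
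$$

*For fixed $l$ and $d$, every bounded Gaussian or MIMO family satisfies $C^*_{l,d}/E[M]\to\beta_l$ as $K\to\infty$.*

For $d=1$, Claim 4 gives $c_k=\big((K-1)/(K-c_{k-1})\big)^{K-1}$, which is the recursion of [7, 8]. In particular, $c_1=(1-1/K)^{K-1}$. For $d=2$ and $l=1$, the limiting fraction is $(1+\sqrt2)e^{-\sqrt2}\approx0.587$.

*Proof of (i).* We use induction on $l$, the case $l=0$ being trivial. Take $u_1$ from Proposition 3 with $c=c_{l-1}$. Part (a) proves the assertion for $x\ge u_1$, whatever the later thresholds are.

Let $0\le x<u_1$, so that part (b) applies. If $\Pr(N=0)=0$, then $\Pr(R>x)\ge\Pr(1\le N\le d)\ge c_l$.

Otherwise, condition on $N=0$. The capacities remain independent, have no positive atoms, and lie in $[0,u_1]$. Choose $u_2,\dots,u_l$ by applying the induction hypothesis to these conditional laws. Capping these thresholds at $u_1$ changes nothing. Then

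$$
\begin{aligned}
\Pr(R>x)&\ge\Pr(1\le N\le d)+c_{l-1}\Pr(x<M\le u_1)\\
&=E[f_{c_{l-1}}(N)]-c_{l-1}\Pr(M\le x)\\
&\ge c_l-c_l\Pr(M\le x).
\end{aligned}
$$

The last step uses (b) and $c_{l-1}\le c_l$. Integrating over $x$ gives the bound on $E[R]$. ∎

*Proof of (ii).* For identical users and an anonymous policy, the number of users choosing the first mini-slot is binomial. Given that it is zero, the remaining choices are again i.i.d. By induction and the definition of $T$, the probability of decoding is at most $c_l$.

Take Gaussian users with $\sigma=1$ and mean $\mu>0$. Then $E[R]\le c_l\mu+E[(M-\mu)^+]$, where the last term does not depend on $\mu$. Since $E[M]\ge\mu$, letting $\mu\to\infty$ proves the assertion. ∎

*Proof of (iii).* The derivative of $E[f_c(\mathrm{Poi}(\lambda))]$ in $\lambda$ is $e^{-\lambda}(1-c-\lambda^d/d!)$. Evaluating at its zero gives

$$
\beta_k=\max_{\lambda\ge0}E\big[f_{\beta_{k-1}}(\mathrm{Poi}(\lambda))\big]. \tag{11}
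$$

We may assume $\nu>0$. Fix a policy and a level $v>0$. Call user $i$ *strong* if $X_i>v$. This has probability $q_i\le q:=\nu/v$. Let $A$ be the event that some strong user chooses a mini-slot, and that the earliest such mini-slot contains at most $d$ strong users. If $R>v$, then $A$ occurs. Hence

$$
R\le v+E[M]\,\mathbf 1_A+(M-E[M])^+. \tag{12}
$$

We show that $\Pr(A)\le\beta_l+lq$, for which we may assume $q<1$. Let $V_k$ be the probability of $A$ given that no strong user chose any of the first $l-k$ mini-slots. Thus $V_0=0$ and $V_l=\Pr(A)$.

Under this conditioning the users are independent. Let $x_i$ be the unconditional probability that user $i$ is strong and chose one of those mini-slots. The conditional probability that it is strong and chooses the next mini-slot is at most $(q_i-x_i)/(1-x_i)\le q$.

Let $N$ count the strong users in that next mini-slot, under the same conditioning. By induction, Poisson approximation and (11),

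$$
V_k=\Pr(1\le N\le d)+\Pr(N=0)V_{k-1}\le E[f_{\beta_{k-1}}(N)]+(k-1)q\le\beta_k+kq .
$$

Taking expectations in (12) with $v=\sqrt{l\nu E[M]}$ gives (10).

By Claim 4 and induction on $k$, we have $c_k\to\beta_k$ as $K\to\infty$. Indeed, the value of $z$ at step $k$ satisfies $(K-1)z\to\lambda_k$. In a bounded family, Appendix B shows that $\nu=O(1)$, $\operatorname{Var}M=O(1)$ and $E[M]\to\infty$. The limit now follows from (i) and (10). ∎

### 6.1 Number of Mini-Slots

In large bounded families, Theorem 2 identifies $1-\beta_l$ as the unavoidable relative loss. Its decay in $l$ is as follows.

**Claim 6.** *For fixed $d$, as $l\to\infty$,*

$$
1-\beta_l\sim\frac{(d+1)^d}{d!\,l^d}.
$$

*Proof.* Writing the Poisson tail as a gamma integral gives

$$
\lambda_{k+1}^d=d\int_0^{\lambda_k}x^{d-1}e^{-x}\,dx .
$$

Hence $\lambda_k$ decreases to the only fixed point, zero. Expanding the integral gives $\lambda_{k+1}=\lambda_k-\lambda_k^2/(d+1)+O(\lambda_k^3)$. Therefore $1/\lambda_{k+1}-1/\lambda_k\to1/(d+1)$, and so $\lambda_k\sim(d+1)/k$. Finally, $1-\beta_l=\lambda_{l+1}^d/d!$. ∎

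## 7 Conclusion

Under (LC), we found the optimal distributed capacity of a heterogeneous collision channel for every number of users, together with thresholds attaining it. The result applies to exact Rayleigh MIMO capacities, so no Gaussian approximation is needed. Without log-concavity, we found the sharp fraction of the centralized capacity guaranteed by common thresholds, with capture and carrier sensing.

Two finite-$K$ questions remain open here. One is the exact optimum when $l>1$ or $d>1$. The other is the worst-case fraction for policies that are not anonymous.

## Appendix A: Proof of Proposition 1

The Gaussian distribution function is log-concave, by Prékopa's theorem applied to the product of its density at $z$ and $\mathbf 1\{z\le x\}$. It lies strictly between zero and one.

For the MIMO model, drop the user index and let $n=\min(r,t)$. The non-zero eigenvalues $\xi_1>\dots>\xi_n>0$ of $\mathbf H\mathbf H^\dagger$ have density proportional to

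$$
\prod_k\xi_k^{|r-t|}e^{-\xi_k}\prod_{j<k}(\xi_j-\xi_k)^2, \tag{13}
$$

and the capacity is

$$
X=\max_{P\in\mathcal P}\sum_{k=1}^n\log(1+P_k\xi_k). \tag{14}
$$

Both facts are in [16]. For water-filling, $\mathcal P=\{P\ge0:\sum_kP_k\le\rho\}$. For the isotropic input, $\mathcal P$ is the single point $(\rho/t,\dots,\rho/t)$.

In the variables $z_k=\log\xi_k$, the logarithm of the density is, up to a constant,

$$
\sum_k\big((|r-t|+1)z_k-e^{z_k}\big)+2\sum_{j<k}\big(z_j+\log(1-e^{z_k-z_j})\big).
$$

This is concave on the convex set $z_1>\dots>z_n$. By (14), $X$ is a maximum of convex functions of $z$, so the set $\{(z,x):X(z)\le x\}$ is convex. Multiply its indicator by the density and integrate over $z$. Prékopa's theorem shows that $\Pr(X\le x)$ is log-concave.

Finally, with $W=\|\mathbf H\|_F^2$,

$$
n\log(1+\rho\xi_n/t)\le X\le n\log(1+\rho W). \tag{15}
$$

Hence $X$ has finite mean, and $0<\Pr(X\le x)<1$ for all $x>0$. ∎

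## Appendix B: Proof of Corollary 2

Throughout, $K$ is large, and $\epsilon>0$ denotes a constant that may change between occurrences. All constants depend only on the parameter bounds and on $L$. In both models $\nu=O(1)$, and the definition of $b$ gives

$$
1-1/e\le\sum_ip_i\le1. \tag{16}
$$

**Gaussian model.** Let $\phi$ and $\bar\Phi$ be the standard normal density and tail. If $\lambda\le L$, then $K\bar\Phi(u/\sigma_-)\le L$, and so $u\ge\sigma_-\sqrt{\log K}$. Therefore $z_i=(u-\mu_i)/\sigma_i\ge u/(2\sigma_+)$ and $q_i\le K^{-\epsilon}$. The expansion of Mills' ratio gives

$$
E[(X_i-u)^+]=\sigma_i\big(\phi(z_i)-z_i\bar\Phi(z_i)\big)=q_i\Big(\frac{\sigma_i^2}{u-\mu_i}+O(u^{-3})\Big).
$$

Also $\prod_{j\ne i}(1-q_j)=e^{-\lambda}(1+O(K^{-\epsilon}))$. Substituting both estimates in (3) proves (9).

By (16), these estimates apply at $u=b$. The lower bound in (16) also gives $b=O(\sqrt{\log K})$. Thus $b=\Theta(\sqrt{\log K})$, $\tilde b=b(1+O(K^{-\epsilon}))$, and

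$$
\alpha=\sum_i\frac{p_i\sigma_i^2}{b-\mu_i}+O(b^{-3})=O(1/b).
$$

Corollary 1 now gives

$$
\frac{b+\alpha}e\le C_{av}(b)\le C^*\le\frac{b+\alpha}e+O\Big(\frac{\alpha^2}b+bK^{-\epsilon}\Big), \tag{17}
$$

which proves part (i).

**MIMO model.** Shifting all eigenvalues by $x>0$ in (13) shows that $\Pr(\xi_n>x)\ge e^{-nx}$. Take $x=(\log K)/n$. By (15), each user exceeds $n\log(1+\rho_-x/t)$ with probability at least $1/K$. Since $(1-1/K)^K<1/e$, this level is at most $b$. Hence

$$
w_0:=(e^{b/n}-1)/\rho_+\ge\epsilon\log K .
$$

The variable $W$ is a sum of $rt$ independent unit exponentials. By (15), $p_i\le\Pr(W>w_0)\le K^{-\epsilon}$. By (16), $K\Pr(W>w_0)\ge1-1/e$, so $w_0=O(\log K)$. Thus $b=n\log\log K+O(1)$.

Next, $W$ is independent of the direction $\mathbf H/\sqrt W$. Given the direction, $X_i$ is continuous and increasing in $W$, and it crosses $b$ at some $w\ge w_0$. For $W>w$, (14) gives

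$$
X_i-b\le n\log(W/w)\le n(W-w)/w_0 .
$$

Viewing $W$ as the $rt$-th arrival time of a unit-rate Poisson process shows that $E[(W-w)^+]\le rt\Pr(W>w)$. Averaging over the direction gives $\alpha_i\le nrt\,p_i/w_0$.

Hence $\alpha=O(1/\log K)$ and $\tilde b=b(1+O(K^{-\epsilon}))$. So (17) holds again, which proves part (ii).

**Both models.** Since $b\to\infty$ and $\nu=O(1)$, we have $b\ge e\nu$ for large $K$. Thus Theorem 1(ii) applies, and the corollary is proved. ∎

It remains to verify the two further facts used in Theorem 2(iii). First, $E[M]\ge(1-1/e)b\to\infty$.

Second, $M$ is a Lipschitz function of the underlying Gaussian variables, with a constant independent of $K$. In the Gaussian model the constant is $\sigma_+$. In the MIMO model, $s\mapsto\log(1+Ps^2)$ is $\sqrt P$-Lipschitz, and the vector of singular values is 1-Lipschitz in the Frobenius norm. By (14) and Cauchy–Schwarz, $X_i$ is therefore $\sqrt{\rho_+}$-Lipschitz in $\mathbf H_i$, and taking a maximum preserves this bound. The Gaussian Poincaré inequality gives $\operatorname{Var}M=O(1)$.
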